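\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\hbeps}{\hat{\boldsymbol{\epsilon}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\convP}{\stackrel{P}{\rightarrow}}
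\newcommand{\convD}{\stackrel{\mathcal{D}}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Null Limit of Projected Distance Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a factor model, conditional independence can be tested through the distance covariance of regression residuals. The main theorem of Fan, Feng and Xia states that this statistic has the same null limit as the one computed from the true errors, even when the number of factors diverges. A short proof is given, based on the central limit theorem in Hilbert space and one elementary inequality for the Euclidean norm. The proof needs less than the original statement assumes. First moments suffice, the $\ell_1$ condition on the estimated loadings is dropped, and the fitted values need only converge uniformly at rate $o\{n^{-1/4}(\log n)^{-1/2}\}$. The exponent $1/4$ is best possible. Consistency and the type I error guarantee follow from the same decomposition.
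\end{abstract}

\section{Introduction}

Variables measured together often move together because they respond to common factors. To draw a dependency graph, one must decide which of these associations remain once the factors are accounted for. For random vectors $\bx\in\R^p$ and $\by\in\R^q$ and factors $\bff\in\R^K$, the hypothesis of interest is
\begin{align}\label{eq:null}
H_0:\ \bx\indep\by\mid\bff .
\end{align}
\cite{shah2020} showed that, with continuous factors, this hypothesis cannot be tested without further structure. We work with i.i.d.\ observations $(\bx_k,\by_k,\bff_k)$, $k=1,\dots,n$, from the model
\begin{align}\label{eq:model}
\bx=\bG_x(\bff)+\beps_x,\qquad \by=\bG_y(\bff)+\beps_y,\qquad (\beps_x,\beps_y)\indep\bff .
\end{align}
The dimensions $p,q$ and the law of the errors are fixed, whereas $K$, $\bG_x$, $\bG_y$ and the law of $\bff$ may vary with $n$. Under \eqref{eq:model}, hypothesis \eqref{eq:null} says that $\beps_x$, $\beps_y$ and $\bff$ are mutually independent.

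\cite{fan2020} proposed the projected distance covariance (P-DCov) test, which regresses out the factors and applies the distance covariance of \cite{szekely2007} to the residuals. Their main result, Theorem 2, states that for linear $\bG_x$ and $\bG_y$ the regression step leaves the null limit unchanged. This is not automatic. \cite{sen2014} studied a kernel test between residuals and predictors, and \cite{davis2018} and \cite{wan2022} studied the distance covariance of time series residuals; in those problems, estimation does change the limit. Other related works include \cite{tang2026}, on residual correlation under Gaussian errors, and \cite{xu2024}, on a kernel counterpart of P-DCov.

The argument of \cite{fan2020} expands each pairwise distance in the squared statistic. It then requires a perturbation bound for unit vectors, a truncation bound for sums of inverse distances, a count of index quadruples, and a maximal bound over the $K$ factors. We instead expand the Hilbert space element whose norm is the statistic. Bilinearity gives four terms. The first obeys the central limit theorem, and the other three have second moments tending to zero. Two comments place this argument in the literature.

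First, its outline is borrowed. That distance covariance is the norm of a covariance goes back to \cite{szekely2007}; the Hilbert space viewpoint was developed by \cite{lyons2013} and \cite{sejdinovic2013}. The four-term expansion, and the use of independence to dispose of the two mixed terms, come from \cite{shah2020} and, for Hilbert space valued data, \cite{lundborg2022}. \cite{bergen2026} apply the latter theory to variables that are embedded first and regressed afterwards.

Second, those works bound the fourth term by the Cauchy--Schwarz inequality, which is too weak here. P-DCov embeds after regressing, and the embedding is only H\"older continuous of order $1/2$. Cauchy--Schwarz would therefore ask for regression errors of size $o(n^{-1/2})$, which even ordinary least squares does not achieve. The observation we add is that \emph{small increments of the embedding at separated points are nearly orthogonal} (Lemma~\ref{lem:key}). The resulting bound involves only the true errors, so the estimators drop out of the calculation.

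Our contribution is thus a proof of about one page, which uses no lemma of \cite{fan2020} and gives their theorem under weaker conditions. Section~\ref{sec:methods} recalls the statistic, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses them. The proofs are in the appendix. Numbered statements of \cite{fan2020} refer to the arXiv text.

\section{Methods}\label{sec:methods}

\subsection{A review of distance covariance}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space norms, and $a\vee b$ for $\max\{a,b\}$. Let
\[
w_d(\btau)=\frac{1}{c_d|\btau|^{1+d}},\qquad c_d=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)} .
\]
This weight satisfies the classical identity \citep[Lemma 1]{szekely2007}
\begin{align}\label{eq:integral}
\int_{\R^d}\{1-\cos(\btau^\top\bs)\}\,w_d(\btau)\,d\btau=|\bs|,\qquad \bs\in\R^d .
\end{align}
Let $\cH_d$ consist of the complex functions $h\in L^2(w_d)$ with $h(-\btau)=\overline{h(\btau)}$. Inner products of such functions are real, so $\cH_d$ is a real separable Hilbert space. Define $\cH$ in the same way on $\R^{p+q}$, with weight $w_p(\btau)w_q(\brho)$. For $h\in\cH_p$ and $h'\in\cH_q$, put $(h\otimes h')(\btau,\brho)=h(\btau)h'(\brho)$. Then
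\[
\langle h_1\otimes h_1',\,h_2\otimes h_2'\rangle=\langle h_1,h_2\rangle\langle h_1',h_2'\rangle .
\]

\begin{definition}[Distance covariance]
Let $\beps_x,\beps_y$ have finite first moments, characteristic functions $g_x,g_y$, and joint characteristic function $g_{x,y}$. Then $\cV(\beps_x,\beps_y)=\|g_{x,y}-g_xg_y\|$, the norm being that of $\cH$.
\end{definition}

\begin{definition}[Empirical distance covariance]
For points $(\bs_k,\bt_k)\in\R^p\times\R^q$, $k=1,\dots,n$, let $A$ and $A'$ be the matrices $(|\bs_k-\bs_l|)$ and $(|\bt_k-\bt_l|)$ with rows and columns centered. Then
\[
\cV_n^2(\bs,\bt)=\frac1{n^2}\sum_{k,l}A_{kl}A'_{kl},\qquad
S_2(\bs,\bt)=\frac1{n^2}\sum_{k,l}|\bs_k-\bs_l|\cdot\frac1{n^2}\sum_{k,l}|\bt_k-\bt_l| .
\]
\end{definition}

Multiplying out gives the form $S_1+S_2-2S_3$ used by \cite{fan2020}; see (2.18) of \cite{szekely2007}. To write $\cV_n$ as a norm, set
\[
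\phi(\bs)(\btau)=e^{\mathrm{i}\btau^\top\bs}-g_x(\btau),\qquad
\psi(\bt)(\brho)=e^{\mathrm{i}\brho^\top\bt}-g_y(\brho).
\]
By \eqref{eq:integral}, the function $e^{\mathrm{i}\btau^\top\bs}-1$ lies in $\cH_p$ and has squared norm $2|\bs|$. Subtracting its mean under the law of $\beps_x$ gives $\phi(\bs)$. Hence $\phi(\bs)\in\cH_p$, and
\begin{align}\label{eq:iso}
\|\phi(\bs)-\phi(\bs')\|^2=2|\bs-\bs'|,\qquad \E\phi(\beps_x)=0,\qquad \E\|\phi(\beps_x)\|^2=m_x,
\end{align}
where $m_x=\E|\beps_{1,x}-\beps_{2,x}|$. The first identity can be rewritten as
\begin{align}\label{eq:polar}
\langle\phi(\bs),\phi(\bs')\rangle=\tfrac12\|\phi(\bs)\|^2+\tfrac12\|\phi(\bs')\|^2-|\bs-\bs'| .
\end{align}
The same statements hold for $\psi$, with $m_y=\E|\beps_{1,y}-\beps_{2,y}|$.

For sequences $h=(h_k)_{k\le n}$ in $\cH_p$ and $h'=(h'_k)_{k\le n}$ in $\cH_q$, with averages $\bar h$ and $\bar h'$, the sample covariance is the bilinear map
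\[
\cC_n(h,h')=\frac1n\sum_k h_k\otimes h_k'-\bar h\otimes\bar h'=\frac1n\sum_k(h_k-\bar h)\otimes h'_k .
\]
Its squared norm is $n^{-2}\sum_{k,l}\langle h_k-\bar h,h_l-\bar h\rangle\langle h'_k-\bar h',h'_l-\bar h'\rangle$. For $h_k=\phi(\bs_k)$ and $h_k'=\psi(\bt_k)$, these inner products are $-A_{kl}$ and $-A'_{kl}$ by \eqref{eq:polar}. We recover Theorem 1 of \cite{szekely2007}:
\begin{align}\label{eq:norm}
\cV_n(\bs,\bt)=\big\|\cC_n\big((\phi(\bs_k))_k,(\psi(\bt_k))_k\big)\big\| .
\end{align}

We use two textbook facts about i.i.d.\ elements $W_k$ of a real separable Hilbert space \citep[Chapters 7 and 10]{ledoux1991}. If $\E\|W_1\|<\infty$, their average tends to $\E W_1$ almost surely. If $\E W_1=0$ and $\E\|W_1\|^2<\infty$, then $n^{-1/2}\sum_{k\le n}W_k$ converges in distribution to the centered Gaussian element with the covariance of $W_1$.

\subsection{The P-DCov test}\label{sec:test}

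\noindent{\bf Step 1:} Compute an estimator $\widehat\bG_x$ from $(\bx_k,\bff_k)_{k\le n}$, and an estimator $\widehat\bG_y$ from $(\by_k,\bff_k)_{k\le n}$.

\smallskip
\noindent{\bf Step 2:} Form the residuals $\hbeps_{k,x}=\bx_k-\widehat\bG_x(\bff_k)$ and $\hbeps_{k,y}=\by_k-\widehat\bG_y(\bff_k)$ on the same sample.

\smallskip
\noindent{\bf Step 3:} Put $T_n=n\cV_n^2(\hbeps_x,\hbeps_y)/S_2(\hbeps_x,\hbeps_y)$. Reject $H_0$ if $T_n>\{\Phi^{-1}(1-\alpha/2)\}^2$, where $\Phi$ is the standard normal distribution function.

\smallskip
The theory of \cite{fan2020} concerns $\bG_x(\bff)=\bB_x\bff$ and $\bG_y(\bff)=\bB_y\bff$, each fitted by its own penalized least squares regression. That is a special case of Step 1. The form of the estimators plays no role below.

\section{Theoretical Results}\label{sec:theory}

Two conditions concern the errors, and one concerns the fit.

\begin{condition}\label{c:moment}
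$\E|\beps_x|<\infty$ and $\E|\beps_y|<\infty$.
\end{condition}

\begin{condition}\label{c:density}
For some $C_0,M>0$, each of $|\beps_{1,x}-\beps_{2,x}|$ and $|\beps_{1,y}-\beps_{2,y}|$ has a density that is at most $M$ on $[0,C_0]$.
\end{condition}

\begin{condition}\label{c:rate}
For some $a_n=o\{n^{-1/4}(\log n)^{-1/2}\}$,
\[
\max_{k\le n}|\hbeps_{k,x}-\beps_{k,x}|=O_p(a_n),\qquad \max_{k\le n}|\hbeps_{k,y}-\beps_{k,y}|=O_p(a_n).
\]
\end{condition}

\begin{remark}\label{rem:compare}
The conditions of \cite{fan2020} imply these. Their Condition 1 asks for centered errors with finite second moments, and their Condition 2 is ours. Their Condition 3 bounds the same two maxima, with exponential tails, at a rate $a_n=o\{(n^{1+\gamma}\log n)^{-1/3}\}$ for some $\gamma>0$. Their Condition 4, which ties the $\ell_1$ error of the loadings to $\log K$, is not needed. Theorems \ref{thm:cons}--\ref{thm:level} below therefore contain their theorems with the same numbers.
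\end{remark}

\begin{theorem}\label{thm:cons}
If Conditions \ref{c:moment} and \ref{c:rate} hold, then $\cV_n^2(\hbeps_x,\hbeps_y)\convP\cV^2(\beps_x,\beps_y)$.
\end{theorem}

Theorem~\ref{thm:cons} does not assume $H_0$. Under $H_0$ its limit is zero, and the main theorem describes the fluctuations. Let $\zeta$ be the centered Gaussian element of $\cH$ with the covariance of $\phi(\beps_x)\otimes\psi(\beps_y)$. For independent errors,
\[
\E\,\zeta(\btau,\brho)\overline{\zeta(\btau_0,\brho_0)}
=\{g_x(\btau-\btau_0)-g_x(\btau)\overline{g_x(\btau_0)}\}\{g_y(\brho-\brho_0)-g_y(\brho)\overline{g_y(\brho_0)}\},
\]
so $\zeta$ is the process that appears in \cite{szekely2007} and \cite{fan2020}.

\begin{theorem}\label{thm:main}
If Conditions \ref{c:moment}--\ref{c:rate} and $H_0$ hold, then
\[
n\cV_n^2(\hbeps_x,\hbeps_y)\convD\|\zeta\|^2 .
\]
\end{theorem}

The limit depends on the error laws alone. The test can therefore be calibrated as if the errors had been observed.

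\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, $T_n\convD Q=\sum_{j\ge1}\lambda_jZ_j^2$. Here the $Z_j$ are independent standard normal variables, and the weights $\lambda_1\ge\lambda_2\ge\dots\ge0$ depend only on the error laws and sum to one.
\end{corollary}

\begin{theorem}\label{thm:level}
Let $0<\alpha\le0.215$, and let $\alpha_n$ be the rejection probability in Step 3. In the setting of Theorem~\ref{thm:main},
\begin{enumerate}
\item[(i)] $\lim_n\alpha_n$ exists and is at most $\alpha$;
\item[(ii)] the supremum of $\lim_n\alpha_n$ over all such null models equals $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sharp}
The rate in Condition~\ref{c:rate} is close to optimal.
\begin{enumerate}
\item[(a)] Suppose that each error vector either is scalar or has a bounded Lebesgue density. Then Theorem~\ref{thm:main} holds with $a_n=o(n^{-1/4})$. The scalar case is the one used for testing edges of a graph.
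\item[(b)] Theorem~\ref{thm:main} can fail with $a_n=n^{-1/4}$, even for scalar Gaussian errors.
\end{enumerate}
\end{remark}

\section{Discussion}\label{sec:disc}

The proof uses two facts about the regression step: each fit ignores the other response, and the fitted values are uniformly accurate. It thus applies to the additive projections considered by \cite{fan2020} whenever they satisfy Condition~\ref{c:rate}. We have not verified that condition for any particular additive estimator. Whether its maximum can be replaced by a mean square is a natural further question.

The new argument also avoids a gap in the original one. In the arXiv text, the proof of Proposition 2 sets $\tilde B_{i,j,y}=B_{i,j,y}/(2B_{\max})+1/2$, where $\sum_iB_{i,j,y}=0$. It takes the column sums of $\widetilde\bB$ to be $1/2$ and concludes that $\|\widetilde\bB\|_F=O_p(\sqrt n)$. These sums are in fact $n/2$, so $\|\widetilde\bB\|_F\ge n/2$, and the step gives $O_p(a_n^2)$ where $o_p(1/n)$ is needed. We have not compared this step with the journal version. Theorem~\ref{thm:main} shows that the stated null limit is correct.

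\section*{Appendix}

All proofs start from one decomposition. By Condition~\ref{c:rate}, we may choose nonrandom $\delta=\delta_n\ge n^{-1/3}$ with
\[
a_n=o(\delta),\qquad \delta^2\log n=o(n^{-1/2}).
\]
Under the conditions of \cite{fan2020}, $\delta=n^{-1/3}$ will do. Let $\bu_k=\hbeps_{k,x}-\beps_{k,x}$ if this vector has length at most $\delta$, and let $\bu_k=\mathbf 0$ otherwise. Define $\bv_k$ from $\hbeps_{k,y}-\beps_{k,y}$ in the same way. Put
\begin{align*}
\phi_k&=\phi(\beps_{k,x}), & \xi_k&=\phi(\beps_{k,x}+\bu_k)-\phi_k,\\
\psi_k&=\psi(\beps_{k,y}), & \eta_k&=\psi(\beps_{k,y}+\bv_k)-\psi_k .
\end{align*}
By \eqref{eq:iso}, $\|\xi_k\|^2\le2\delta$ and $\|\eta_k\|^2\le2\delta$. With probability tending to one no truncation occurs, and then \eqref{eq:norm} gives
\begin{align}\label{eq:four}
\cV_n(\hbeps_x,\hbeps_y)=\big\|\cC_n(\phi,\psi)+\cC_n(\xi,\psi)+\cC_n(\phi,\eta)+\cC_n(\xi,\eta)\big\| ,
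\end{align}
where each argument stands for the corresponding sequence.

\begin{proof}[Proof of Theorem \ref{thm:cons}]
By Cauchy--Schwarz, $\|\cC_n(h,h')\|^2\le n^{-2}\sum_k\|h_k\|^2\sum_k\|h_k'\|^2$. The last three terms in \eqref{eq:four} are therefore $O_p(\delta^{1/2})$. Since $\E\|\phi_1\otimes\psi_1\|\le(m_xm_y)^{1/2}$, the law of large numbers gives $\cC_n(\phi,\psi)\to\E(\phi_1\otimes\psi_1)=g_{x,y}-g_xg_y$.
\end{proof}

Theorem~\ref{thm:main} needs one lemma.

\begin{lemma}\label{lem:key}
For $\bs,\bs',\bu,\bu'\in\R^p$ with $|\bu|,|\bu'|\le\delta$,
\[
\big|\langle\phi(\bs+\bu)-\phi(\bs),\ \phi(\bs'+\bu')-\phi(\bs')\rangle\big|\le\frac{2\delta^2}{\delta\vee|\bs-\bs'|}.
\]
The same bound holds for $\psi$ on $\R^q$.
\end{lemma}

\begin{proof}
Put $\bz=\bs-\bs'$. By \eqref{eq:polar}, the inner product equals
\begin{align}\label{eq:second}
\Delta=|\bz+\bu|-|\bz|+|\bz-\bu'|-|\bz+\bu-\bu'| .
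\end{align}
The triangle inequality gives $|\Delta|\le2\delta$. For $\bz\neq\mathbf 0$, let $r(\bb)=|\bz+\bb|-|\bz|-\bz^\top\bb/|\bz|$. From
\[
\bz^\top(\bz+\bb)\le|\bz|\,|\bz+\bb|\le\tfrac12\big(|\bz|^2+|\bz+\bb|^2\big)
\]
we get $0\le r(\bb)\le|\bb|^2/(2|\bz|)$. The linear terms cancel in \eqref{eq:second}, so $\Delta=r(\bu)+r(-\bu')-r(\bu-\bu')$. Hence $-2\delta^2/|\bz|\le\Delta\le\delta^2/|\bz|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We multiply the terms in \eqref{eq:four} by $\sqrt n$ and treat them in turn.

\smallskip
\noindent\emph{The first term.} Under $H_0$, the $\phi_k\otimes\psi_k$ are i.i.d.\ and centered, with $\E\|\phi_1\otimes\psi_1\|^2=m_xm_y$. Also $\|\bar\phi\|\,\|\bar\psi\|=O_p(1/n)$. The central limit theorem gives $\sqrt n\,\cC_n(\phi,\psi)\convD\zeta$.

\smallskip
\noindent\emph{The mixed terms.} The sequence $(\xi_k)$ is a function of $(\beps_{k,x},\bff_k)_{k\le n}$. Under $H_0$ it is therefore independent of $(\psi_k)$. As $\E\langle\psi_k,\psi_l\rangle=0$ for $k\ne l$,
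\[
n\E\|\cC_n(\xi,\psi)\|^2
=\frac1n\sum_{k,l}\E\langle\xi_k-\bar\xi,\xi_l-\bar\xi\rangle\,\E\langle\psi_k,\psi_l\rangle
=\frac{m_y}{n}\,\E\sum_k\|\xi_k-\bar\xi\|^2\le2\delta m_y\to0 .
\]
By symmetry, $n\E\|\cC_n(\phi,\eta)\|^2\le2\delta m_x\to0$.

\smallskip
\noindent\emph{The last term.} By Lemma~\ref{lem:key},
\[
|\langle\xi_k,\xi_l\rangle|\le\kappa^x_{kl}:=\frac{2\delta^2}{\delta\vee|\beps_{k,x}-\beps_{l,x}|},\qquad
|\langle\eta_k,\eta_l\rangle|\le\kappa^y_{kl}:=\frac{2\delta^2}{\delta\vee|\beps_{k,y}-\beps_{l,y}|}.
\]
The arrays $\kappa^x$ and $\kappa^y$ are independent under $H_0$, and their diagonal entries equal $2\delta$. By Condition~\ref{c:density}, each off-diagonal entry has mean at most
\[
\omega:=2\delta^2\Big(\int_0^{C_0}\frac{M\,dt}{\delta\vee t}+\frac1{C_0}\Big)=O(\delta^2\log n)=o(n^{-1/2}).
\]
The two parts of $\cC_n(\xi,\eta)$ thus satisfy
\begin{align*}
n\E\Big\|\frac1n\sum_k\xi_k\otimes\eta_k\Big\|^2
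&\le\frac1n\sum_{k,l}\E\kappa^x_{kl}\,\E\kappa^y_{kl}\le4\delta^2+n\omega^2\to0,\\
n\E\|\bar\xi\otimes\bar\eta\|^2
&\le n\Big(\frac1{n^2}\sum_{k,l}\E\kappa^x_{kl}\Big)\Big(\frac1{n^2}\sum_{k,l}\E\kappa^y_{kl}\Big)
\le n\Big(\frac{2\delta}n+\omega\Big)^2\to0 .
\end{align*}
The theorem follows from \eqref{eq:four}, Slutsky's theorem and continuity of the norm.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:iso},
\[
\frac1{n^2}\sum_{k,l}|\beps_{k,x}-\beps_{l,x}|=\frac1n\sum_k\|\phi_k\|^2-\|\bar\phi\|^2\convP m_x .
\]
With probability tending to one, passing to residuals changes the left side by at most $2\delta$. The same holds for $y$, so $S_2(\hbeps_x,\hbeps_y)\convP m_xm_y$, which is positive by Condition~\ref{c:density}. Now expand $\zeta$ in an eigenbasis of its covariance operator, whose trace is $\E\|\zeta\|^2=m_xm_y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
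(i) Since $\lambda_1>0$, the law of $Q$ has no atoms, so $\alpha_n\to\mathbb P[Q>\{\Phi^{-1}(1-\alpha/2)\}^2]$. \cite{szekely2003} proved that this probability is at most $\alpha$ for every nonnegative quadratic form $Q$ in centered Gaussian variables with $\E Q=1$, provided $0<\alpha\le0.215$.

(ii) \citet[Theorem 6]{szekely2007} attain the bound with two-point laws. These violate Condition~\ref{c:density}, so we smooth them. Let $\beps_x=(U+\sigma Z)\be$, where $\be$ is a unit vector, $U$ is a uniform random sign, $Z$ is an independent standard normal variable, and $\sigma>0$. Construct $\beps_y$ independently in the same way. Take $\bff=\mathbf 0$ and zero loadings and fits, so that the residuals equal the errors. Our conditions then hold, as do those of \cite{fan2020}.

The element $h=\{\phi(\be)-\phi(-\be)\}/2$ has norm one by \eqref{eq:iso}. By \eqref{eq:polar}, $\langle\phi(t\be),h\rangle$ equals $(|t+1|-|t-1|)/2$ up to an additive constant. As $\sigma\to0$, therefore, $\E\langle\phi_1,h\rangle^2\to\operatorname{Var}(U)=1$, while $m_x\to1$. With $h'\in\cH_q$ defined likewise,
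\[
\lambda_1\ge\frac{\E\langle\zeta,h\otimes h'\rangle^2}{m_xm_y}
=\frac{\E\langle\phi_1,h\rangle^2\,\E\langle\psi_1,h'\rangle^2}{m_xm_y}\to1 .
\]
Hence $\E|Q-Z_1^2|\le2(1-\lambda_1)\to0$, and the limit in (i) tends to $\alpha$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:sharp}]
(a) Choose $\delta=o(n^{-1/4})$ with $a_n=o(\delta)$. It suffices to obtain $\omega=O(\delta^2)$ in the proof of Theorem~\ref{thm:main}. If $p=1$, then \eqref{eq:second} vanishes for $|\bz|\ge2\delta$. We may then take $\kappa^x_{kl}=2\delta\,\mathbf 1\{|\beps_{k,x}-\beps_{l,x}|<2\delta\}$, which has mean at most $4M\delta^2$ for $k\ne l$ and large $n$. If $p\ge2$ and $\beps_x$ has a bounded density, then $\E|\beps_{1,x}-\beps_{2,x}|^{-1}<\infty$, so $\E\kappa^x_{12}=O(\delta^2)$ directly. The same applies to $y$.

(b) Let $p=q=K=1$, let $f$ be a uniform random sign, and let the errors be independent standard normal variables. Take both loadings equal to $\delta=n^{-1/4}$ and both fits equal to zero, so that a weak common factor is missed. Then $\bu_k=\bv_k=\delta f_k$, identity \eqref{eq:four} holds, and its first three terms behave as before. The pairs $(\xi_k,\eta_k)$ are now i.i.d., with $\|\xi_k\|^2=\|\eta_k\|^2=2\delta$. So $\cC_n(\xi,\eta)$ is within $O_p(\delta/\sqrt n)$ of
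\[
\E(\xi_1\otimes\eta_1)-\E\xi_1\otimes\E\eta_1=-e^{-(\tau^2+\rho^2)/2}\sin(\delta\tau)\sin(\delta\rho).
\]
By dominated convergence, $\sqrt n\,\cC_n(\xi,\eta)\convP\mu=-\tau\rho\,e^{-(\tau^2+\rho^2)/2}$ in $\cH$. Thus $n\cV_n^2(\hbeps_x,\hbeps_y)\convD\|\zeta+\mu\|^2$, whose mean exceeds that of $\|\zeta\|^2$ by $\|\mu\|^2=1/\pi$.
\end{proof}

\end{document}
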